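# Nearly Tight Bounds on the Order of Convergence of Conjugate Gradient and Limited Memory Descent Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much memory can improve the order of convergence of a gradient-based method. A method has width $m$ if it builds its directions from the new gradient and a carried subspace of dimension at most $m$. Its scalar coefficients may depend on the whole history. We consider deterministic descent methods whose line search is exact or returns its best trial point, applied to strongly convex $C^3$ functions of $n\ge4$ variables with bounded second and third derivatives. For $m\le n$, the best R-order $p$ that can be guaranteed for a generic Hessian at the minimizer satisfies $n\log p=\log m+O(1+\log\log(m+2))$. The upper bound covers L-BFGS and memory gradient methods. The lower bound is reached, in exact arithmetic, with $O(mn)$ storage. Conjugate gradient methods have width one, however much memory enters the parameter $\beta_k$, and they cannot guarantee an order above $2^{1/\lfloor n/3\rfloor}$. Thus the classical order $2^{1/n}$ of the restarted method is optimal up to a factor of about three in the exponent.

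**Key words:** *conjugate gradient method, limited memory, order of convergence, lower complexity bound, unconstrained optimization*

**Mathematics Subject Classification:** *90C30, 65K05, 90C53, 68Q25*

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is smooth and strongly convex, with minimizer $x^*$. Writing $g_k=\nabla f(x_k)$, a conjugate gradient method takes the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0.\tag{1.2}$$

Much of the literature on (1.2) is a search for a better $\beta_k$. The formulas of Dai and Liao [6] and of Hager and Zhang [10] use the latest secant pair. Fatemi [9] proposed to use several earlier pairs as well. He chose $\beta_k$ by penalizing the loss of conjugacy and orthogonality against these pairs, and he observed that the numerical performance improved with their number. In his method, memory enters only through a scalar. In L-BFGS [12], it also enlarges the space in which the direction lies. We ask what each kind of memory can achieve at best.

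We measure speed by the R-order [18]. For a sequence converging to $x^*$, this is

$$p=\liminf_{k\to\infty}\Big(\log\frac1{\|x_k-x^*\|}\Big)^{1/k},\tag{1.3}$$

with $p=\infty$ in the case of finite termination. The number of correct digits grows like $p^k$, so the number of iterations needed for high accuracy is inversely proportional to $\log p$.

Two benchmarks are classical. Cohen [3] proved that the Polak–Ribière method, with exact line searches and a restart every $n$ steps, converges $n$-step quadratically on $C^3$ functions with a bounded, uniformly positive definite Hessian. This gives $n\log p\ge\log2$. Without restarts, the rate can be merely linear [5, 19]. Secant methods and Shamanskii's method store a full matrix and reach $n\log p\sim\log n$; see [1, 18, 20]. To our knowledge, it has not been known whether a formula for $\beta_k$ can close this gap, or what is possible between the two extremes.

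We answer both questions for deterministic descent methods whose line search is exact or returns its best trial point. Let $p^*(n,m)$ be the best order that such a method can guarantee for a generic Hessian at $x^*$, if it carries $m$ vectors for building its directions. Section 2 gives the precise definition. We prove that, for $n\ge4$ and $1\le m\le n$,

$$\log m-2\log\log(m+2)-C\ \le\ n\log p^*(n,m)\ \le\ \log m+\log\log(m+2)+C,\tag{1.4}$$

where $C$ is an absolute constant. For (1.2), we obtain the explicit bound $p\le2^{1/\lfloor n/3\rfloor}$.

The upper bounds allow unlimited memory and computation in the choice of the scalar coefficients. Consequently, memory in $\beta_k$ can improve Cohen's exponent by a factor of at most about three. Memory in the direction is worth a factor of order $\log m$, and this gain can be realized with $O(mn)$ storage.

Upper bounds on the order of iterations with memory go back to Brent, Winograd and Wolfe [2] for scalar equations and to Woźniakowski [21] for operator equations. They do not involve a limit on the carried subspace. The recent worst-case results for conjugate gradient and subspace methods [7, 11] concern the dependence on the condition number. The memory lower bounds of [14] concern nonsmooth problems. Liu, Li and Wen [13] showed that the Q-order of BFGS can be one, and Mudrik, Kaminer and Khargonekar [15] used control theory to study the number of steps needed for a known objective.

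Our upper bound uses the resisting oracle of Nemirovsky and Yudin [17], and Nemirovsky's device of changing a matrix outside the explored subspace [16]. The new point is that a single hidden change of rank two can defeat a whole block of iterations when the width is small. The matching method combines Shamanskii's reuse of a Hessian [20] with the block Krylov and block Hankel representation of an inverse, which is familiar in exact linear algebra [4, 8].

Section 2 defines the class of methods. Section 3 contains the perturbation lemmas, and Section 4 proves the upper bounds. Section 5 presents the matching method and completes the proof of (1.4). Conclusions follow in Section 6.

## 2 The Limited Memory Class

Throughout, $n\ge4$, norms are Euclidean or spectral, and logarithms are natural. Let $\mathcal F$ be the set of $C^3$ functions on $\mathbb R^n$ with bounded second and third derivatives and a uniformly positive definite Hessian.

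A *method of width $m$* assigns to each $f\in\mathcal F$ and each $x_0$ a sequence of iterates $x_k$, directions $d_k$ and subspaces $V_k$ with the following properties.

**(A1)** A subspace $V_{-1}$ of dimension at most $m$ is fixed in advance, and for $k\ge0$,

$$d_k\in V_k\subseteq V_{k-1}+\operatorname{span}\{g_k\},\qquad\dim V_k\le m.$$

**(A2)** $x_{k+1}=x_k+\alpha_kd_k$ for some real $\alpha_k$, and $f(x_{k+1})\le f(x_k)$.

**(A3)** Let $\ell_i=x_i+\mathbb Rd_i$ and

$$I_k=\{x_0\}\cup\bigcup_{i<k}\{x\in\ell_i:\ f(x)\ge f(x_{i+1})\}.$$

If $\tilde f\in\mathcal F$ has the same values and gradients as $f$ on $I_k$, then the method produces the same $x_i,d_i,V_i$, $i\le k$, for $\tilde f$.

Assumption (A3) says that the method is deterministic and learns about $f$ only along its search lines. It allows the exact line search. It also allows any deterministic search that evaluates finitely many points of the line and returns the best one, with $x_k$ counted as a candidate. The cost of the search is not counted.

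With such line searches, the class contains the following methods.

- The iteration (1.2) has width one, with $V_k=\operatorname{span}\{d_k\}$. This holds for every rule that computes $\beta_k$ from past data, including restarts, truncations, and the formulas of [9] with any memory size.
- Memory gradient methods with $h$ previous steps, and L-BFGS with $h$ pairs and a scalar initial matrix, have width $2h+1$. Take $V_k=\operatorname{span}\{g_{k-h},\dots,g_k,d_{k-h},\dots,d_{k-1}\}$.
- Every method satisfying (A2) and (A3) has width $n$. Take $V_k=\mathbb R^n$.

We define $p^*(n,m)$ as the supremum of the numbers $p$ with the following property. There are a method of width $m$ and an open dense set $\mathcal U$ of positive definite matrices such that the iterates converge with order at least $p$, for every $x_0$ and every $f\in\mathcal F$ with $\nabla^2f(x^*)\in\mathcal U$.

For a subspace, vector or matrix $S$, we write

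$$K_j(A,S)=S+AS+\dots+A^{j-1}S,\qquad K_0(A,S)=\{0\},$$

where a vector or matrix stands for its range.

## 3 Hidden Perturbations of a Quadratic

In this section, $\mathcal A$ is a compact set of symmetric matrices whose eigenvalues are simple and lie in $[\mu,L]$, with $\mu>0$. The first lemma supplies a test vector $u$ and a perturbation direction $w$.

**Lemma 3.1.** *There is $c_0\in(0,1/L]$, depending only on $\mathcal A$, with the following property. If $A\in\mathcal A$, $j\ge0$, and $Z$ is a subspace of codimension at least $j+1$, then there are unit vectors $u\perp Z$ and $w\in K_{j+1}(A,A^{-1}u)$ such that*

$$w\perp K_j(A,u),\qquad w^TA^{-1}u\ge c_0.$$

*Proof.* Work in an orthonormal eigenbasis of $A$. Take a basis matrix of a $(j+1)$-dimensional subspace of $Z^\perp$, and select $j+1$ rows whose minor has the largest absolute value. Consider the vector of this subspace whose selected coordinates all equal $1$. By Cramer's rule, each of its coordinates is at most $n$ in absolute value. Normalizing it gives a unit vector $u\perp Z$ with $j+1$ coordinates of size at least $n^{-3/2}$.

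Let $P$ be a polynomial of degree at most $j$ with $P(0)=1$. The eigenvalues are uniformly separated on $\mathcal A$. By Lagrange interpolation, $|P|$ is therefore bounded below by a positive constant at one of the $j+1$ selected eigenvalues. Hence $\|A^{-1}P(A)u\|\ge c_0$ for a suitable $c_0$. This means that

$$\operatorname{dist}(A^{-1}u,K_j(A,u))\ge c_0.$$

Let $w$ be the normalized component of $A^{-1}u$ orthogonal to $K_j(A,u)$. □

In the next two lemmas, $\xi$ is the error at a point where a quadratic has gradient $A\xi$. If the Hessian is changed to $A+E$ and this gradient is kept, the error becomes

$$\xi'=(A+E)^{-1}A\xi.\tag{3.1}$$

**Lemma 3.2.** *Let $A\in\mathcal A$, let $S$ be a subspace, and suppose that $D=\operatorname{dist}(\xi,S)>0$. Write the component of $\xi$ orthogonal to $S$ as $D\eta$. Let $u,w$ be unit vectors with*

$$u\perp\xi,\qquad u\perp A^{-1}\eta,\qquad w\perp S,\qquad w^TA^{-1}u\ge c_0.$$

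*Then, for $0<\tau\le\mu/8$, the matrix $E=\tau(w\eta^T+\eta w^T)$ satisfies*

$$ES=0,\qquad\|E\|\le2\tau,\qquad|u^T\xi'|\ge c_0\tau D/2.$$

*Proof.* The first two claims are clear. By (3.1), $\xi'=\xi-A^{-1}E\xi'$. Since $ES=0$,

$$\|\xi'-\xi\|\le\frac{2\tau}{\mu}\operatorname{dist}(\xi',S)\le\frac14\big(D+\|\xi'-\xi\|\big).$$

Thus $\|\xi'-\xi\|\le D/3$ and $\eta^T\xi'\ge2D/3$. The last claim follows from

$$u^T\xi'=-u^TA^{-1}E\xi'=-\tau\,(u^TA^{-1}w)(\eta^T\xi').\qquad\square$$

The following lemma is the main step. The subspace explored by a method of small width is almost invariant under the Hessian. One perturbation can therefore keep the minimizer away from everything that is reachable in the next $j$ iterations.

**Lemma 3.3.** *Let $A\in\mathcal A$ and $S=V+AY$, where $V,Y$ are subspaces with $\dim V\le m$ and $Y\subseteq S+\operatorname{span}\{\xi\}$. Suppose that $D=\operatorname{dist}(\xi,S)>0$ and*

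$$\dim S+(m+2)(j+1)+2\le n.\tag{3.2}$$

*Then, for $0<\tau\le\mu/8$, there is a symmetric $E$ with $ES=0$, $\|E\|\le2\tau$ and*

$$\operatorname{dist}\big(\xi',K_{j+1}(A+E,S)\big)\ge c_0\tau D/2.$$

*Proof.* Put $S'=S+\operatorname{span}\{\xi\}$. Then $Y\subseteq S'$ and $\dim S'\le\dim Y+m+1$. Hence $S'=Y+W$ for a subspace $W$ of dimension at most $m+1$. Since $AY\subseteq S'$, induction gives

$$K_{j+2}(A,S')=S'+AW+\dots+A^{j+1}W.$$

The subspace $Z=A^{-1}K_{j+2}(A,S')$ thus has dimension at most $\dim S+1+(m+1)(j+1)$. By (3.2), its codimension is at least $j+2$.

Apply Lemma 3.1 with $j+1$ in place of $j$. Since $A$ is symmetric,

$$A^iu\perp S'\quad(-1\le i\le j),\qquad w\perp A^iu\quad(0\le i\le j).\tag{3.3}$$

The vector $w$ is a combination of $A^{-1}u,\dots,A^ju$, so $w\perp S'$. As $\xi,\eta\in S'$, the hypotheses of Lemma 3.2 hold. Let $E$ be the matrix given there.

By (3.3), $EA^iu=0$ for $0\le i\le j$. Hence $(A+E)^iu=A^iu\perp S$ for these $i$, that is, $u\perp K_{j+1}(A+E,S)$. The distance in question is therefore at least $|u^T\xi'|$, and Lemma 3.2 bounds this from below. □

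## 4 Upper Bounds on the Order

We now construct objectives on which a given method is slow. They can be chosen with Hessians arbitrarily close to any prescribed positive definite matrix with simple eigenvalues.

**Theorem 4.1.** *Fix a method of width $m$, a point $x_0$, a positive definite matrix $A_0$ with simple eigenvalues, and $\delta>0$. Let $(\Lambda,N)$ be one of the following pairs:*

*(a) $\Lambda=2$ and $N=\lfloor n/(m+2)\rfloor$, provided that $n\ge m+2$;*

*(b) $\Lambda=B+2$ and $N=Bj+2$, where $B,j$ are positive integers with $Bj+(m+2)(j+2)\le n$;*

*(c) $\Lambda=n-2$ and $N=n-3$.*

*Then there are $f\in\mathcal F$, with $\|\nabla^2f(x)-A_0\|\le\delta$ for all $x$, and a constant $C$ such that*

$$\|x_k-x^*\|\ge\exp\big(-C(k+1)^2\Lambda^{k/N}\big)\qquad(k\ge0).\tag{4.1}$$

*In particular, the order of the method on $f$ is at most $\Lambda^{1/N}$.*

*Proof.* Decrease $\delta$ so that the set $\mathcal A$ of symmetric matrices within $\delta$ of $A_0$ is as in Section 3. Put $\gamma=\frac18\sqrt{\mu/L}$, and let $\mathbb B(z,r)$ denote a closed ball. The constants $c,C>0$ below do not depend on the stage or the iteration.

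**Part I. (The stages)** We construct functions $f_i\in\mathcal F$ with Hessians in $\mathcal A$, their minimizers $z_i$, radii $r_i\in(0,1]$, and increasing indices $k_i$. We maintain the following property, in which $x_{k_i}$ belongs to the run on $f_i$:

$$f_i\text{ is quadratic and }f_i<f_i(x_{k_i})\text{ on }\mathbb B(z_i,r_i).\tag{4.2}$$

Start with a quadratic $f_0$ with Hessian $A_0$ and minimizer $z_0\ne x_0$. Take $k_0=0$ and $r_0=\gamma\min\{1,\|x_0-z_0\|\}$.

In stage $i$, write $k=k_i$, $z=z_i$, $r=r_i$, and set

$$\tau=\theta\,2^{-i}r,$$

where $\theta\in(0,\mu/8]$ is a small constant. Fix a smooth function $\chi$ that equals $1$ on $\mathbb B(0,1/2)$ and vanishes outside $\mathbb B(0,1)$. The stage adds to $f_i$ at most $n$ terms of the form $\chi((x-z)/r)\psi(x)$, where

$$\psi(x)=\tau r\,w^T(x-z)\qquad\text{or}\qquad\psi(x)=\tfrac12(x-x_{k+1})^TE(x-x_{k+1}).\tag{4.3}$$

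Here $\|w\|=1$, $\|E\|\le2\tau$, and the second form is used only when $\|x_{k+1}-z\|\le r$.

The derivatives of order $l\le3$ of each term are bounded by $C\tau r^{2-l}$, with $C$ independent of $\theta$. Thus the sum over all stages converges uniformly, together with its first three derivatives. For small $\theta$, all Hessians remain in $\mathcal A$. By strong convexity, we may also assume that every function formed in stage $i$ has its minimizer within $\gamma r/2$ of $z$.

Each such function is quadratic on $\mathbb B(z,r/2)$. By (4.2) and (A3), it leaves $x_l,d_l,V_l$ unchanged for $l\le k$. It is convex and agrees with $f_i$ on the boundary of $\mathbb B(z,r)$, so it stays below $f_i(x_k)$ on this ball. Its set $I_k$ therefore also avoids the ball.

**Part II. (Moving the minimizer)** Let $A=\nabla^2f_i(z)$. In cases (a) and (b), put $S_0=V_k+\operatorname{span}\{x_k-z\}$, with $J=N$ and $J=2$, respectively. In case (c), put $S_0=\operatorname{span}\{d_k,x_k-z\}$ and $J=1$.

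In each case, $Z=K_J(A,S_0)$ has codimension at least $J$. Apply Lemma 3.1 with $J-1$ in place of $j$, and add the first perturbation in (4.3) with the resulting $w$. The new minimizer is $z'=z-\tau rA^{-1}w$, and

$$u\perp K_J(A,S_0)+K_{J-1}(A,w),\qquad u^T(z-z')\ge c_0\tau r.\tag{4.4}$$

Run the method on the new function. If $\|x_{k+1}-z\|>\gamma r$, we call the stage *short* and end it with $k_{i+1}=k+1$. In that case, $\|x_{k+1}-z'\|\ge\gamma r/2$.

Otherwise the stage is *long*, and we set $k_{i+1}=k+N$. The remaining perturbations will not change $x_{k+1}$. By (A2), for each function of this stage, all later iterates lie within $2\gamma r\sqrt{L/\mu}=r/4$ of its minimizer. They therefore stay in $\mathbb B(z,r/2)$, where the function is quadratic. We claim that a long stage can be completed so that its final minimizer $z_{i+1}$ satisfies

$$\|x_{k+N}-z_{i+1}\|\ge r\,(c_0\tau/2)^{\Lambda-1}.\tag{4.5}$$

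In cases (a) and (b), we have $g_t=A(x_t-z)+\tau rw$ for $t>k$. Induction using (A1) gives

$$V_{k+l}+\operatorname{span}\{x_{k+l+1}-z\}\subseteq K_{l+1}(A,S_0)+K_l(A,w)\qquad(l\ge0).\tag{4.6}$$

In case (a), it follows that $u^T(x_{k+N}-z')\ge c_0\tau r$. This proves (4.5) in that case.

**Part III. (Changing the Hessian)** From now on, $A$ and $\hat z$ denote the Hessian on $\mathbb B(z,r/2)$ and the minimizer of the current function. We put $\xi=x_{k+1}-\hat z$.

If $ES=0$ for a subspace $S$, the second perturbation in (4.3) vanishes, together with its gradient, on the whole affine space $x_{k+1}+S$. This remains true after multiplication by the cutoff. Such a perturbation replaces $A$ by $A+E$, and $\xi$ by the vector (3.1).

*Case (b).* For $t>k$, let

$$S_t=V_k+\operatorname{span}\{g_{k+1},\dots,g_t\}.$$

By (A1), $x_{k+1}+S_t$ contains the lines $\ell_k,\dots,\ell_t$. Both $S_{k+1}$ and $x_{k+1}-z$ lie in $K_2(A,S_0)+\operatorname{span}\{w\}$. Thus (4.4) gives $\operatorname{dist}(\xi,S_{k+1})\ge c_0\tau r$.

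Suppose that $1\le t-k\le Bj$ and $D=\operatorname{dist}(\xi,S_t)>0$. With $Y=\operatorname{span}\{x_l-\hat z:k<l\le t\}$, we have

$$S_t=V_k+AY,\qquad Y\subseteq S_t+\operatorname{span}\{\xi\},\qquad\dim S_t\le m+Bj.$$

The condition in (b) implies (3.2). Add the perturbation defined by the matrix $E$ of Lemma 3.3.

This perturbation vanishes to first order on $I_k\cup\ell_k\cup\dots\cup\ell_t$, which contains $I_{t+1}$. By (A3), the run through $x_{t+1}$ is unchanged, and so is $S_t$. In the new run,

$$g_{l+1}=g_{k+1}+(A+E)(x_{l+1}-x_{k+1}),\qquad x_{l+1}-x_{k+1}\in S_l\qquad(l>k).$$

By induction, $S_{t+j}\subseteq K_{j+1}(A+E,S_t)$. Hence the new $\xi$ has distance at least $c_0\tau D/2$ from $S_{t+j}$.

We make this change $B$ times, at $t-k=1,\,1+j,\,\dots,\,1+(B-1)j$. Since $x_{k+N}\in x_{k+1}+S_{k+1+Bj}$, we obtain (4.5).

*Case (c).* Here we use $S_t=\operatorname{span}\{d_k,\dots,d_{t-1}\}$. Again, (4.4) gives $\operatorname{dist}(\xi,S_{k+1})\ge c_0\tau r$.

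For $t-k=1,\dots,n-4$ in turn, let $\eta$ be as in Lemma 3.2 with $S=S_t$. Choose a unit vector

$$u\perp S_t+\operatorname{span}\{d_t,\eta,A^{-1}\eta\}.$$

Since $u^TA^{-1}u\ge1/L\ge c_0$, Lemma 3.2 applies with $w=u$. The resulting perturbation vanishes to first order on $I_t$, so it leaves $d_t$ unchanged. Therefore $u\perp S_{t+1}$. The distance of the new $\xi$ from $S_{t+1}$ is thus at least $c_0\tau/2$ times the previous distance. After $n-4$ changes, (4.5) follows.

**Part IV. (The limit)** Let $f_{i+1}$ be the last function of the stage, and put

$$r_{i+1}=\gamma\min\{r_i,\|x_{k_{i+1}}-z_{i+1}\|\}.$$

Then $\mathbb B(z_{i+1},r_{i+1})\subseteq\mathbb B(z_i,r_i/2)$. Property (4.2) holds for $i+1$ because $L\gamma^2<\mu$.

The limit $f=\lim f_i$ belongs to $\mathcal F$, has its Hessians in $\mathcal A$, and agrees with $f_i$ outside $\mathbb B(z_i,r_i)$. By (A3), the runs on $f$ and $f_i$ agree through index $k_i$. These iterates lie outside $\mathbb B(z_i,r_i)$, whereas $x^*=\lim z_l$ lies in $\mathbb B(z_i,r_i/2)$. Hence

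$$\|x_k-x^*\|\ge r_i/2\qquad(k\le k_i).\tag{4.7}$$

Let $a_i=\log(1/r_i)$. A short stage gives $a_{i+1}\le a_i+C$. By (4.5), a long stage gives $a_{i+1}\le\Lambda a_i+C(i+1)$.

For a given $k$, take the first $i$ with $k_i\ge k$. Then $i\le k$, and at most $k/N+1$ of the first $i$ stages are long. Therefore $a_i\le C(k+1)^2\Lambda^{k/N}$, and (4.1) follows from (4.7). □

**Corollary 4.2.** *We have $p^*(n,1)\le2^{1/\lfloor n/3\rfloor}$. Moreover, there is an absolute constant $C$ such that, for all $m\ge1$,*

$$n\log p^*(n,m)\le\log m+\log\log(m+2)+C.$$

*Proof.* Every nonempty open set $\mathcal U$ of positive definite matrices contains a ball about a matrix with simple eigenvalues. Hence $p^*\le\Lambda^{1/N}$ for each pair in Theorem 4.1. Case (a) gives the first claim.

Put $\lambda=\log m$, and suppose first that $\lambda\ge20$. If $n<m\lambda$, case (c) gives

$$n\log p^*\le\frac n{n-3}\log(n-2)\le\log n+C\le\lambda+\log\lambda+C.$$

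If $n\ge m\lambda$, take $j=\lfloor n/(m\lambda)\rfloor$ and $B=\lfloor(1-9/\lambda)n/j\rfloor$. Then $(m+2)(j+2)\le9mj\le9n/\lambda$, so case (b) applies. Also $B\le2m\lambda$ and $N\ge(1-10/\lambda)n$. Thus

$$n\log p^*\le\frac{\log(2m\lambda+2)}{1-10/\lambda}\le\lambda+\log\lambda+C.$$

Smaller values of $m$ are covered by enlarging $C$, since $p^*$ is nondecreasing in $m$. □

**Remark 4.3.** Additional finite smoothness does not change the leading term. For an integer $s\ge3$, take $\tau=\theta2^{-i}r^{s-2}$ in the proof. Then $f\in C^s$, and $\Lambda$ is replaced by $1+(s-2)(\Lambda-1)$. The general bound in Corollary 4.2 increases only by $O(\log s)$.

## 5 A Matching Method

Choose integers $1\le b\le n$ and $T\ge1$, and put $j=\lceil n/b\rceil$. The method keeps a fixed matrix $V\in\mathbb R^{n\times b}$. In each cycle, it spends $bj$ iterations measuring moments of the Hessian. It then reuses them for $T$ approximate Newton steps, each of which costs fewer than $3j$ iterations.

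We need the following condition on $V$ and $A=\nabla^2f(x^*)$.

**(G)** The subspace $K_j(A,V)$ is invariant under $A$, and $A$ has at most $j$ distinct eigenvalues on its orthogonal complement.

**Lemma 5.1.** *(i) For every positive definite $A$, condition (G) holds for almost every $V$.*

*(ii) For every $V$ of rank $b$, it holds on an open dense set of positive definite matrices $A$.*

*(iii) Assume (G). For a unit vector $q$, put $U=[V,q]$ and $K=[U,AU,\dots,A^{j-1}U]$. Then $Kc^*=-A^{-1}q$ for some $c^*$ whose norm is bounded independently of $q$.*

*Proof.* (i) Let $\nu=\sum_\lambda\min\{b,\operatorname{mult}(\lambda)\}$, where the sum is over the distinct eigenvalues of $A$. The smallest invariant subspace containing the range of $V$ is the sum of the projections of this range onto the eigenspaces. Its dimension is at most $\nu$.

List $\min\{b,\operatorname{mult}(\lambda)\}$ orthonormal eigenvectors for each eigenvalue, keeping equal eigenvalues adjacent. Distribute the list cyclically into $b$ groups, and let the columns of $V$ be the sums of the groups. Each group has at most $j$ members, and their eigenvalues are distinct. By the Vandermonde determinant, $\dim K_j(A,V)=\nu$ for this $V$. The same then holds for all $V$ outside a proper algebraic set.

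For such $V$, the space $K_j(A,V)$ is invariant and contains every eigenspace of dimension at most $b$. Fewer than $n/b$ eigenvalues remain, so (G) holds.

(ii) Apply the preceding construction to a matrix with simple eigenvalues. It gives $b$ nonzero orthogonal columns whose Krylov space $K_j$ is $\mathbb R^n$. After an orthogonal change of basis, their range is that of the given $V$. Thus $K_j(A,V)=\mathbb R^n$ for one symmetric $A$, and hence for all symmetric $A$ outside a proper algebraic set.

(iii) Let $P$ be a polynomial of degree less than $j$ that interpolates $1/\lambda$ at the eigenvalues mentioned in (G). The range of $A^{-1}-P(A)$ lies in $K_j(A,V)$. So $A^{-1}q-P(A)q$ is a combination of the columns of $[V,\dots,A^{j-1}V]$, with coefficients that can be chosen linear in $q$. □

We now describe one cycle. The method stops if it meets a zero gradient. A trial step is accepted only if it does not increase $f$. Otherwise the iterate stays where it is and a new cycle begins.

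**Step 1.** Take an exact steepest descent step. Let $\varepsilon$ be the norm of the new gradient; it is kept fixed during the cycle.

Products with the Hessian are approximated as follows. Let $x$ be the current point and $g$ its gradient. Given $v\ne0$, choose $\sigma\in\{\pm1\}$ with $\sigma g^Tv\le0$. Take the step $s$ and form $\mathcal M(v)$, where

$$s=\varepsilon^2\|g\|\Big(\sigma\frac v{\|v\|}-\varepsilon\frac g{\|g\|}\Big),\qquad\mathcal M(v)=\frac{\sigma\|v\|}{\varepsilon^2\|g\|}\big(\nabla f(x+s)-g\big).\tag{5.1}$$

Each product costs one iteration. We set $\mathcal M(0)=0$.

**Step 2.** Starting from $Z_0=V$, compute $Z_{i+1}=\mathcal M(Z_i)$ column by column, for $0\le i<j$. Record $Z_i^TZ_i$ and the symmetric part of $Z_i^TZ_{i+1}$. These approximate $V^TA^lV$ for $0\le l<2j$. Only $V$ and the two latest blocks are kept.

**Step 3.** Perform the following correction $T$ times.

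1. Let $\bar g$ be the current gradient, $q=\bar g/\|\bar g\|$ and $U=[V,q]$. Starting from $q_0=q$, compute $q_l=\mathcal M(q_{l-1})$ for $0<l<2j$, and record $U^Tq_l$ for $0\le l<2j$. Together with Step 2, this gives symmetric approximations of $U^TA^lU$.
2. With $K$ as in Lemma 5.1, these moments give an approximation $\tilde G$ of the block Hankel matrix $G=K^TAK$, and an approximation $\tilde h$ of $h=K^Tq$. Solve
$$(\tilde G+\sqrt\varepsilon\,I)\,c=-\tilde h\tag{5.2}$$
by the linear conjugate gradient method. Set $c=0$ if nonpositive curvature is met.
3. Split $c$ into blocks $c_0,\dots,c_{j-1}\in\mathbb R^{b+1}$. Put $v_{j-1}=Uc_{j-1}$ and $v_l=\mathcal M(v_{l+1})+Uc_l$ for $l=j-2,\dots,0$. Take the step $\|\bar g\|v_0$.

**Theorem 5.2.** *This method has width $3b+1$ and stores $O(bn)$ real numbers. It converges for every $f\in\mathcal F$ and every $x_0$. If (G) holds, its order is at least*

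$$(1+T/4)^{1/(j(b+3T))}.$$

*Proof.* In Step 2, the carried vectors are the columns of $V$, $Z_i$ and $Z_{i+1}$, together with the latest gradient. In Step 3, they are the columns of $V$, the vector $q$, one working vector and the latest gradient. Every new vector is a combination of carried vectors and the new gradient. Hence (A1) holds with $m=3b+1$. Assumptions (A2) and (A3) follow from the acceptance rule.

The moments occupy $O(jb^2)=O(bn)$ locations. The system (5.2) has order $(b+1)j\le4n$, and products with $\tilde G$ can be computed directly from the moments. This proves the storage bound. Convergence follows from Step 1 and monotonicity. In particular, $\varepsilon\to0$ unless the method terminates.

Assume (G), and consider a cycle with small $\varepsilon$. The constants below may depend on $f,V,n,T$, but not on the cycle. All iterates of the cycle lie within $O(\varepsilon)$ of $x^*$. If $L$ bounds the Hessian, the step (5.1) satisfies

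$$f(x+s)-f(x)\le-\varepsilon^3\|g\|^2+2L\varepsilon^4\|g\|^2<0,$$

so it is accepted. Since the Hessian is Lipschitz continuous,

$$\|\mathcal M(v)-Av\|=O(\varepsilon)\|v\|.\tag{5.3}$$

It follows that $\tilde G-G=O(\varepsilon)$ and $\tilde h-h=O(\varepsilon)$. In particular,

$$\tilde G+\sqrt\varepsilon\,I\succeq G+\tfrac12\sqrt\varepsilon\,I\succ0,$$

and (5.2) is solved exactly.

Let $c^*$ be given by Lemma 5.1(iii), so that $Gc^*=-h$. For $e=c-c^*$, equation (5.2) gives $(\tilde G+\sqrt\varepsilon I)e=O(\sqrt\varepsilon)$. Therefore

$$(Ke)^TA(Ke)+\tfrac12\sqrt\varepsilon\,\|e\|^2\le C\sqrt\varepsilon\,\|e\|.$$

Thus $\|e\|=O(1)$ and $\|Ke\|=O(\varepsilon^{1/4})$. Since $c$ is bounded, (5.3) yields

$$v_0=Kc+O(\varepsilon)=-A^{-1}q+O(\varepsilon^{1/4}).$$

Let $\bar x$ be the point at which the correction starts. Then

$$\bar x-x^*=A^{-1}\bar g+O(\varepsilon\|\bar g\|),$$

and the products within the correction move the iterate by only $O(\varepsilon^2\|\bar g\|)$. The final trial point is therefore within $O(\varepsilon^{1/4})\|\bar x-x^*\|$ of $x^*$. It is accepted for small $\varepsilon$.

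After $T$ corrections, the next cycle has $\varepsilon_{\rm new}\le C\varepsilon^{1+T/4}$. A cycle takes at most $1+bj+(3j-1)T\le j(b+3T)$ iterations, and the bound on the order follows. □

Combining the two bounds gives the main result.

**Theorem 5.3.** *There is an absolute constant $C$ such that (1.4) holds for all $n\ge4$ and $1\le m\le n$. The lower bound is reached by a method that stores $O(mn)$ real numbers. Moreover,*

$$2^{1/n}\le p^*(n,1)\le2^{1/\lfloor n/3\rfloor}.$$

*Proof.* The upper bounds are Corollary 4.2. Cohen's theorem, stated in Section 1, gives $p^*(n,1)\ge2^{1/n}$ with $O(n)$ storage. It also gives the lower bound in (1.4) for bounded $m$, after enlarging $C$.

For large $m$, put $\lambda=\log m$, $b=\lfloor m/\lambda\rfloor$ and $T=\lceil b/\lambda\rceil$. Then $3b+1\le m$. Fix any $V$ of rank $b$. By Lemma 5.1(ii), Theorem 5.2 applies on an open dense set of Hessians. Since $m\le n$,

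$$j(b+3T)\le\frac nb\Big(1+\frac1\lambda\Big)\,b\Big(1+\frac6\lambda\Big)=n\big(1+O(1/\lambda)\big).$$

Also $\log(1+T/4)\ge\lambda-2\log\lambda-O(1)$. Hence $n\log p^*\ge\lambda-2\log\lambda-O(1)$. □

## 6 Conclusions

For methods satisfying (A1)–(A3), we have shown that the logarithm of the best generic order is asymptotic to $(\log m)/n$ as $m\to\infty$, uniformly in $n\ge m$. No amount of memory in $\beta_k$ brings the recurrence (1.2) to the order of a secant method in high dimension. The practical gains reported in [9] are compatible with this, since they concern moderate accuracy and not the asymptotic order.

The method of Section 5 serves to establish sharpness in exact arithmetic. We make no claim about its numerical stability or its practical performance. The term of order $\log\log m$ in (1.4) and the exact constant for conjugate gradient methods remain undetermined. The upper bounds have not been proved for randomized or nonmonotone methods.
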